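\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Generation measurements match full information in the worst case for secondary frequency control of lossless power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed schemes for optimal secondary frequency control differ in whether they measure frequency, generation or demand. We determine the worst-case value of these measurements in lossless swing-equation networks with quadratic costs. Each generator has a known static gain and satisfies a dissipation inequality with one known parameter. Its order, time constants and delays are unknown and may be arbitrarily large. The class contains cascades of lags and delays, the classical hydro turbine, and every model admitted by the design condition of Kasis, Monshizadeh and Lestas.

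We consider network-independent bounds on the integral square frequency deviation, for disturbances below an explicit energy barrier, and find the set of achievable bounds in closed form, up to its boundary. A central controller that knows all models and the future demand achieves the same set as a distributed linear controller, with one state per generator, that measures local frequency and generation and knows the local damping. For deterministic controllers that measure only frequency and have no generator model, the set is empty.

For arbitrary stable linear generators, we also find the infimum of the time error over linear plug-and-play controllers without demand or flow measurements, on each linearized network. It is set by the right half-plane zeros of the generators. The same distributed controller approaches it when local model-based prefilters are added.
\end{abstract}

\section{Introduction}

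\textbf{Motivation:}
Secondary control has to restore the nominal frequency and share the demand economically among units with diverse and often poorly known dynamics \cite{survey}. Distributed schemes do this with different amounts of information. Some measure only frequency, while others need the demand in real time. Kasis, Monshizadeh and Lestas \cite{KML} proposed an intermediate scheme, distributed averaging dynamic output control (DADOC), which measures frequency and generation output. They proved its stability for high order linear generators under a local matrix inequality. In their simulations it was considerably faster than a frequency-only scheme.

That work compares particular controllers. A decision about which measurements to install requires a comparison of the best controllers that each choice permits. Is the generation measurement needed at all? Once it is available, how much is lost by not measuring demand? We answer both questions for guarantees that hold uniformly over networks and generators.

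\textbf{Literature survey:}
Distributed averaging proportional-integral (DAPI) control measures only frequency \cite{SDB,ZMD,TBD}. Simpson-Porco \cite{SP} proved its stability for general stable grid models and strongly convex costs, provided that the gain lies below a threshold depending on the whole system. Primal-dual schemes admit local conditions for high order generators \cite{KMDL} and tolerate communication delays \cite{LWL}, using the demand or an observer for it. The scheme in \cite{TD} feeds back the states of first and second order turbine-governors. Network-independent certificates based on local models are developed in \cite{PM,HL}.

The performance of given secondary controllers has been quantified through $\mathcal H_2$ norms \cite{Poolla,Weit}. Pates \cite{Pates} showed that simple structured controllers are optimal for certain passive networks. Those results concern passive plants, whereas here a generator stands between the controller and the network. The right half-plane zero of a hydro turbine is a familiar bandwidth restriction \cite{BJD}. We know of no earlier result that gives matching upper and lower performance bounds for the measurement patterns compared in \cite{KML}.

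\textbf{Main contributions:}
We study lossless networks with positive damping and quadratic costs. The generators have a known static gain and a known \emph{type} in the sense of Definition~\ref{def:gen}, but an unknown lag. We ask for bounds
\[
J\le c_HH+c_RR+c_WW,
\]
valid on all networks while the right-hand side is below an energy barrier. Here $J$ is the integral square frequency deviation, $H$ is the initial energy, $R$ is the squared redispatch weighted by the generator lags, and $W$ is the energy of the load fluctuations. Theorem~\ref{thm:main} shows the following.
\begin{enumerate}
\item A variant of DADOC achieves every bound with $1/c_R+1/c_W<\psi(c_H)$, for an explicit function $\psi$. It uses no generator time constant and no line or inertia data.
\item No controller with bounded commands achieves a bound with $1/c_R+1/c_W>\psi(c_H)$, even if it knows all models and the future demand.
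\item No deterministic frequency-only controller without generator models restores the optimal allocation with any such bound, even if it is centralized and adaptive.
\end{enumerate}
Theorem~\ref{thm:time} complements this worst-case comparison with an exact limit on the time error of linear plug-and-play control. That limit holds for each linearized network and each collection of stable linear generators.

Several of our tools are classical. Forming integral action from the measured actuator output is the external reset of process control \cite{Shinskey}. The lower bound in item 2 uses the zero constraint behind cheap control limits \cite{QD}. Theorem~\ref{thm:time} combines a converse passivity argument in the spirit of \cite{CH} with positive real interpolation \cite{YS}.

\textbf{Paper structure:}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} formulates the problem. The controller is given in Section~\ref{sec:ctrl} and the two theorems in Section~\ref{sec:perf}. Section~\ref{sec:disc} discusses their scope and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

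\section{Preliminaries}\label{sec:pre}

The norm of $L^2=L^2[0,\infty)$ is $\|\cdot\|$. Integrals without limits are over $[0,\infty)$, and $\ii$ is the imaginary unit. A real rational matrix is \emph{stable} if it is proper and its poles have negative real parts. A square one is \emph{positive real} if it is analytic, with positive semidefinite Hermitian part, in the open right half-plane.

We use the following standard facts \cite{AV}. A stable matrix is positive real if its Hermitian part is positive semidefinite on the imaginary axis. Transposition and inversion preserve positive realness. Poles of a positive real matrix at $0$ and $\infty$ are simple and have symmetric positive semidefinite residues, and removing them leaves a positive real matrix. Finally, a proper positive real system that starts at rest is passive: the inner product of its input and output, integrated up to any time, is nonnegative.

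\section{Problem Formulation}\label{sec:prob}

\subsection{Network model}

Let $(N,E)$ be a connected graph with arbitrarily oriented lines, and let $G\subseteq N$ be the nonempty set of buses with a controlled generator. With lossless lines and constant voltage magnitudes, the dynamics are
\begin{subequations}\label{net}
\begin{align}
\dot\eta_{ij}&=\omega_i-\omega_j,\quad (i,j)\in E,\\
M_j\dot\omega_j&=p^M_j-p^L_j-w_j-\Lambda_j\omega_j-P_j(\eta),\quad j\in N,\label{swing}
\end{align}
\end{subequations}
where the power leaving bus $j$ is
\[
P_j(\eta)=\sum_{k:(j,k)\in E}B_{jk}\sin\eta_{jk}-\sum_{i:(i,j)\in E}B_{ij}\sin\eta_{ij}.
\]
Here $\omega_j$ is the frequency deviation and $\eta_{ij}$ is a difference of bus phase angles. The susceptances $B_{ij}$ and dampings $\Lambda_j$ are positive. The inertia $M_j$ is positive on $G$ and nonnegative elsewhere. The generation $p^M_j$ is measured from its previous dispatch and is zero off $G$. The net demand consists of a constant $p^L_j$ and a fluctuation $w_j\in L^2$.

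\subsection{Generation dynamics}

A generator is a causal map from a locally bounded command $u$ to a locally square integrable output $p^M$. As in \cite{KML}, its static gain is known, and we scale $u$ to make this gain one. Closed loops are assumed to have a unique solution on every interval $[0,t]$. For our controller this is automatic for the linear models, delays and saturations considered below.

\begin{definition}\label{def:gen}
A generator has \emph{type} $\sigma\in(0,1)$ and \emph{lag} $T\ge0$ if
\begin{equation}\label{type}
\int_0^t\!\big[(u-\bar p)(u-p^M)-\sigma(u-p^M)^2\big]\ge-\frac T2\,\bar p^{\,2}
\end{equation}
for all commands $u$, all constants $\bar p$ and all $t\ge0$.
\end{definition}

The inequality remains true if $\sigma$ is decreased or $T$ is increased. For $\sigma=1/2$ it reads
\begin{equation}\label{half}
\int_0^t(p^M-\bar p)^2\le\int_0^t(u-\bar p)^2+T\bar p^{\,2}.
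\end{equation}
Such a generator does not amplify deviations from any set point, apart from an allowance for starting at zero. A delay of length $T$ satisfies \eqref{half}. For linear models, the lag is the usual mean response time.

\begin{lemma}\label{lem:lin}
Let $g$ be a stable transfer function with $g(0)=1$ and
\begin{equation}\label{disc}
\re\big(1-g(\ii\nu)\big)\ge\sigma|1-g(\ii\nu)|^2\quad\text{for all }\nu\in\mathbb R .
\end{equation}
Then $g$, started at rest, has type $\sigma$ and lag $-g'(0)$.
\end{lemma}

The next lemma shows how broad the class is. Define
\[
h(g)=\sum_{g(z)=0,\ \re z>0}\frac1z\ \ge0,
\]
where zeros are counted with multiplicity.

\begin{lemma}\label{lem:class}
(a) If a generator satisfies Design condition 1 of \cite{KML} for some positive gains, then its normalized transfer function satisfies \eqref{disc} for some $\sigma\in(0,1)$.

(b) For every stable $g$ with $g(0)=1$ and every $\epsilon>0$, there is a stable prefilter $Q$ with $Q(0)=1$ such that $gQ$ satisfies \eqref{disc} with $\sigma=1/2$ and $-(gQ)'(0)\le2h(g)+\epsilon$.
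\end{lemma}

\subsection{Optimal generation regulation}

The desired allocation minimizes $\sum_{G}\frac12q_j(p^M_j)^2$, with $q_j>0$, subject to $\sum_Gp^M_j=\sum_Np^L_j$. It is given by
\[
p^*_j=\frac{\lambda}{q_j},\quad j\in G,\qquad \lambda=\frac{\sum_Np^L_j}{\sum_Gq_j^{-1}} .
\]
We set $p^*_j=0$ off $G$ and impose the usual security condition throughout.

\begin{assumption}\label{ass}
There are angle differences $\eta^*$ with $P_j(\eta^*)=p^*_j-p^L_j$ for all $j$. On every line, $|\eta^*_{ij}|<\pi/2$ and $|\eta_{ij}(0)|<\pi/2$.
\end{assumption}

The potential energy and its barrier are
\begin{align*}
U(\eta)&=\sum_EB_{ij}\int_{\eta^*_{ij}}^{\eta_{ij}}(\sin x-\sin\eta^*_{ij})\,dx,\\
\bar U&=\min_EB_{ij}\int_{|\eta^*_{ij}|}^{\pi/2}(\sin x-\sin|\eta^*_{ij}|)\,dx,
\end{align*}
with $\bar U=\infty$ if there are no lines. Thus $U\ge0$ on the cube $|\eta_{ij}|\le\pi/2$, and $U\ge\bar U>0$ on its boundary.

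\subsection{Problem statement}

Fix $G$, the local data $(\Lambda_j,q_j,\sigma_j)_{j\in G}$ and an arbitrarily small $T_0>0$. A \emph{scenario} consists of a network containing $G$, generators of types $\sigma_j$ and lags $T_j\ge T_0$, a demand, and an initial network state. The number $T_0$ excludes no generator, since lags may be rounded up. There is no upper bound on the lags.

The cost and the three disturbance sizes are
\begin{align*}
J&=\sum_N\Lambda_j\|\omega_j\|^2,\\
H&=\frac12\sum_NM_j\omega_j(0)^2+U(\eta(0)),\\
R&=\sum_G\frac{2(1-\sigma_j)T_j\,(p^*_j)^2}{\Lambda_j},\qquad
W=\sum_N\frac{\|w_j\|^2}{\Lambda_j}.
\end{align*}

\begin{definition}\label{def:guar}
A controller \emph{guarantees} a triple $c=(c_H,c_R,c_W)$ of positive numbers if the following hold over all scenarios with
\[
\Phi:=c_HH+c_RR+c_WW<\bar U .
\]
\begin{enumerate}
\item[(a)] The commands $u_j$ are bounded functions of time, and $J\le\Phi$.
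\item[(b)] The dispatch error $\|p^M-p^*\|$ is finite, and it tends to zero with $\Phi$ when the network and the generators are fixed.
\end{enumerate}
\end{definition}

\emph{Problem:} Determine the triples that can be guaranteed under each of the following information patterns. The fixed data are available in all three.
\begin{itemize}
\item \emph{Frequency only.} The commands are a deterministic causal function of the bus frequencies. This function may be centralized, nonlinear and time-varying. It may depend on the network, but not on the generators or the demand.
\item \emph{Local frequency and generation.} Bus $j$ measures $\omega_j$ and $p^M_j$ and communicates with its neighbors. It is told nothing else about the scenario.
\item \emph{Full information.} The commands are arbitrary functions of time, chosen with knowledge of the entire scenario, including the future of $w$.
\end{itemize}

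\section{Distributed controller with generation feedback}\label{sec:ctrl}

Let $(G,\tilde E)$ be any connected undirected communication graph. Its weights $\alpha_{ij}=\alpha_{ji}$ are positive on edges and zero otherwise. Choose $\theta\in(0,1)$ and $\tau>0$, and set
\begin{subequations}\label{ctrl}
\begin{align}
\frac{\tau}{q_j}\dot p^c_j&=p^M_j-u_j-k_j\omega_j+k_jq_j\sum_{i\in G}\alpha_{ij}(p^c_i-p^c_j),\label{ctrla}\\
u_j&=\frac{p^c_j}{q_j}-(2\sigma_j-1)k_j\omega_j,\qquad k_j=\frac{\theta\Lambda_j}{1-\sigma_j}.\label{ctrlb}
\end{align}
\end{subequations}
Unless stated otherwise, $p^c(0)=0$.

The structure, including the term $p^M_j-u_j$, is that of DADOC \cite{KML}. We make two changes. The averaging term carries the local factor $k_jq_j$, which allows each bus to use its own damping fully, whatever its cost. The droop coefficient is set by the type and may be zero or negative.

Integral action arises because $u_j-p^M_j$ behaves like $-g_j'(0)\dot u_j$ at low frequencies. The effective integration time therefore follows the generator's own lag, although the controller never estimates it.

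The following estimate also allows the generators and the controller to start away from rest.

\begin{proposition}\label{prop}
Consider \eqref{net} and \eqref{ctrl} with any $p^c(0)$. Suppose that, for each $j\in G$, the integral in \eqref{type} with $\sigma=\sigma_j$ and $\bar p=p^*_j$ is at least $-V^M_j$ for all $t$, where $V^M_j$ is a constant. Let $0<\phi<1-\theta$ and assume
\[
V:=H+\frac W{4\phi}+\sum_G\frac1{k_j}\Big(V^M_j+\frac{\tau(p^c_j(0)-\lambda)^2}{2q_j^2}\Big)<\bar U .
\]
Then all angle differences stay in $(-\pi/2,\pi/2)$, the commands are bounded, and
\[
J\le\frac{V}{1-\theta-\phi},\qquad\|p^M-p^*\|^2\le CV,
\]
where $C$ depends only on the network, the controller and $\phi$. Moreover, $\omega_j\to0$, $p^c_j\to\lambda$ and $u_j\to p^*_j$ for all $j\in G$.

If the flows are linearized and $U$ is replaced by the corresponding quadratic energy, all conclusions except the angle bound hold for every finite $V$.
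\end{proposition}

For stable linear generators it follows that $p^M\to p^*$ as well.

\section{Performance analysis}\label{sec:perf}

\subsection{Main result}

Define
\[
\psi(x)=\begin{cases}4(x-1)/x^2,&0<x\le2,\\ 1,&x\ge2.\end{cases}
\]

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prob}, the following hold for every choice of the fixed data.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{region}
\frac1{c_R}+\frac1{c_W}<\psi(c_H),
\end{equation}
then \eqref{ctrl} guarantees $c$ for some $\theta$ and $\tau$ that depend only on $c$ and $T_0$. The communication graph and its weights are arbitrary.
\item[(ii)] If a full information controller guarantees $c$, then $1/c_R+1/c_W\le\psi(c_H)$.
\item[(iii)] No frequency-only controller guarantees any triple, even on a single given network.
\end{enumerate}
Statements (ii) and (iii) remain true if scenarios are restricted to stable finite-dimensional linear generators.
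\end{theorem}

Apart from the boundary of \eqref{region}, local frequency and generation measurements thus yield every guarantee that full information yields. The parameters in (i) are explicit. Put $\delta=\max\{1/2,1/c_H\}$ and take
\begin{equation}\label{tuning}
\theta=1-\delta-\frac1{4\delta c_W},\qquad0<\tau\le(4\theta\delta c_R-1)T_0 .
\end{equation}

\begin{remark}
Statement (iii) also has content when the lags are bounded. By \eqref{slow} in the appendix, a frequency-only controller that tolerates lags of order $L$ with gain $c_W$ must be slow even with instantaneous generators. After the small load step used in the proof, its squared dispatch error, divided by the squared step, is at least a constant times $L/(1+c_W)$. The statement does not exclude convergence without a uniform bound, which is what adaptive integral control provides \cite{LT}.
\end{remark}

\subsection{The time error on each network}

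Theorem~\ref{thm:main} concerns the worst scenario. We now give a limit that applies to each network and each generator model.

Take linear flows $B_{ij}\eta_{ij}$ and $w=0$. For $j\in G$, fix $M_j$, $\Lambda_j$, $q_j$ and a finite-dimensional linear generator with Hurwitz state matrix and transfer function $g_j$, where $g_j(0)=1$. Consider finite-dimensional linear time-invariant controllers that form a well-posed loop with the generators. They may be centralized, may depend on these data, and may measure the frequencies on $G$ and all generator outputs and states.

We call such a controller \emph{plug-and-play} if, on every network containing $G$, the closed loop is exponentially stable and reaches $p^M=p^*$ under every constant demand. The frequency deviation then tends to zero, by summing \eqref{swing}. For a demand step applied to the system at rest, put
\[
\Theta=-\sum_Gp^*_j\int\omega_j\,dt .
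\]
When the total step is nonzero, $\Theta$ divided by that step is a weighted mean of the phase lost by the generators. Up to a unit conversion, this is the error accumulated by synchronous clocks. Note also that $\Theta\le\sum_G|p^*_j|\int|\omega_j|$.

\begin{theorem}\label{thm:time}
In this linear setting, let
\[
\Theta^*=\sum_G\frac{h(g_j)\,(p^*_j)^2}{\Lambda_j}.
\]
\begin{enumerate}
\item[(i)] Every plug-and-play controller has $\Theta\ge\Theta^*$, on every network and for every demand step.
\item[(ii)] If each $g_j$ satisfies \eqref{disc} with $\sigma=\sigma_j$, then \eqref{ctrl} is plug-and-play. With $T_j=-g_j'(0)$, it gives on every network
\begin{equation}\label{timeerr}
\Theta=\frac1\theta\sum_G\frac{(1-\sigma_j)(T_j+\tau)(p^*_j)^2}{\Lambda_j}.
\end{equation}
\item[(iii)] For arbitrary $g_j$ as above and any $\epsilon>0$, the controller \eqref{ctrl}, with suitable parameters and local prefilters, is plug-and-play and has $\Theta\le\Theta^*+\epsilon\sum_G(p^*_j)^2/\Lambda_j$ on every network.
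\end{enumerate}
\end{theorem}

Within this class, neither centralization, state measurements nor additional inertia lowers the infimum $\Theta^*$. It is approached as $\theta\to1$, where the bound on $J$ in Proposition~\ref{prop} deteriorates. The choice $\theta=1/2$ loses only a factor of two in \eqref{timeerr}.

\section{Discussion}\label{sec:disc}

\subsection{Comparison with existing literature}

The design in \cite{KML} solves a matrix inequality for a given finite-dimensional linear model and establishes local convergence. By Lemma~\ref{lem:class}(a), every model for which that design is feasible is covered here. The controller \eqref{ctrl} needs only a valid type, admits delays and nonlinear generators, and comes with an explicit admissible disturbance size and a sharp transient bound.

The low-gain theorem of \cite{SP} allows more general grids and costs than ours, with a gain that depends on the system. Theorem~\ref{thm:main}(iii) shows that no frequency-only design can dispense with knowledge of the generators and keep a uniform transient bound.

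Pure integral control is slower even when the model is known. For one generator with $u=-\kappa\int_0^t\omega$ and $T=-g'(0)$, inequality \eqref{axis} in the appendix gives $\kappa T\le\Lambda$ as $\nu\to0$. Hence $\Theta=(p^*)^2/\kappa\ge T(p^*)^2/\Lambda$, while \eqref{timeerr} approaches $1-\sigma$ times this value. This is consistent with the speed advantage of generation feedback reported in \cite{KML}.

\subsection{Applications of main results}

\emph{Thermal units.} Inequality \eqref{half} is preserved under series connection, and the lags add. Type $1/2$ therefore contains every cascade of delays and of factors $(1+T_as)/(1+T_bs)$ with $|T_a|\le T_b$. Saturation blocks in the cascade are also allowed in Proposition~\ref{prop} if $p^*_j$ lies within their limits, because a saturation does not increase the distance to such a point.

For these units, take $\theta=1/2$. The controller becomes
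\[
\tau\dot u_j=p^M_j-u_j-\Lambda_j\omega_j+\Lambda_jq_j\sum_i\alpha_{ij}(q_iu_i-q_ju_j).
\]
When $w=0$, Proposition~\ref{prop} with $\phi\to0$ gives
\[
J\le2H+\sum_G\frac{(T_j+\tau)(p^*_j)^2}{\Lambda_j},
\]
provided that the right-hand side is below $2\bar U$. Each generator contributes according to its own lag, which appears nowhere in the controller.

\emph{Hydro units.} The classical model $g=(1-T_ws)/(1+T_ws/2)$ satisfies \eqref{disc} with equality for $\sigma=1/3$, and its lag is $T=3T_w/2$. Thus $(1-\sigma)T=T_w=h(g)$. For networks of such units, \eqref{timeerr} approaches $\Theta^*$ without prefilters and without knowledge of the water starting times. The droop coefficient in \eqref{ctrlb} is then negative, a sign that \cite{KML} does not allow.

\subsection{Limitations}

The equivalence in Theorem~\ref{thm:main} is a worst-case statement over scenarios that include low inertia. Demand measurements may well help on a particular network. We assume exact static gains, noiseless measurements and instantaneous communication. Losses, ramp-rate limits and non-quadratic costs are not treated, and no simulations on detailed grid models are reported.

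\section{Conclusion}\label{sec:conc}

For lossless networks with quadratic costs and generators of known type, we have determined the achievable network-independent guarantees of secondary frequency control, up to the boundary of \eqref{region}. Without generator models, frequency measurements alone achieve none of them. Adding local generation measurements achieves all of them, and no further information enlarges the set. For linear plug-and-play control, the infimum of the time error on every linearized network is fixed by the generators' right half-plane zeros, the local damping and the optimal allocation.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

The letter $C$ denotes constants that may change from line to line.

\emph{Proof of Lemma~\ref{lem:lin}:}
Put $\gamma=1-2\sigma(1-g)$. Then $\gamma(0)=1$, and \eqref{disc} says that $|\gamma(\ii\nu)|\le1$. The integrand in \eqref{type} equals
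\[
\frac{(u-\bar p)^2-(\gamma u-\bar p)^2}{4\sigma}.
\]
For $a>0$, let $v_a$ equal $u-\bar p$ at nonnegative times and $-\bar pe^{at}$ at times $t<0$. The response $\gamma v_a$ equals $-\bar p\gamma(a)e^{at}$ for $t<0$. Since $\gamma$ is a causal contraction on $L^2(\mathbb R)$, comparing input and output energies on $(-\infty,t]$ gives
\[
\int_0^t(\gamma v_a)^2\le\int_0^t(u-\bar p)^2+\bar p^{\,2}\,\frac{1-\gamma(a)^2}{2a}.
\]
As $a\to0$, the response $\gamma v_a$ converges boundedly on $[0,t]$ to $\gamma u-\bar p$. The last fraction tends to $-\gamma'(0)=-2\sigma g'(0)$. Dividing by $4\sigma$ proves \eqref{type}.
\hfill$\blacksquare$

\emph{Proof of Lemma~\ref{lem:class}:}
(a) Let $v$ be the unnormalized input, $x$ the state and $K$ the static gain. Put $e=Kv-p^M$. Written as a quadratic form, the design condition of \cite{KML} states that, for a quadratic function $V(x)$ and a constant $\hat\Lambda$,
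\[
\dot V\le p^c(e+k_f\omega)-\omega p^M+\hat\Lambda\omega^2,\qquad v=k_cp^c-k_d\omega,
\]
for all $x$, $p^c$ and $\omega$. Eliminating $p^c$ gives, for all $x$, $v$ and $\omega$,
\begin{multline*}
k_c\dot V\le ve+(k_f-Kk_c)v\omega+(k_c+k_d)\omega e\\+(k_dk_f+k_c\hat\Lambda)\omega^2 .
\end{multline*}
At the equilibrium state for $v$, we have $\dot V=e=0$. Since $v$ is arbitrary, $k_f=Kk_c$, and so $K>0$. Now take $\omega=-ae$ with $a>0$ small, and put $u=Kv$. This gives $Kk_c\dot V\le ue-\sigma e^2$ for some $\sigma\in(0,1)$. Averaging over sinusoidal steady states yields \eqref{disc}.

(b) Define the all-pass factor
\begin{equation}\label{allpass}
a_g(s)=\prod_{g(z)=0,\ \re z>0}\frac{z-s}{z+s},\qquad-a_g'(0)=2h(g).
\end{equation}
Let $r$ be the relative degree of $g$, and let $\pm\ii\nu_l$ be its imaginary zeros, which are nonzero. For $\mu>0$ set
\[
Q=\frac{a_g}{g}\,\frac1{(1+\mu s)^r}\prod_l\frac{s^2+\nu_l^2}{s^2+\mu s+\nu_l^2}.
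\]
Then $Q$ is stable and $Q(0)=1$. Moreover $|gQ|\le1$ on the imaginary axis, which is \eqref{disc} for $\sigma=1/2$. Finally, $-(gQ)'(0)=2h(g)+\mu(r+\sum_l\nu_l^{-2})$. Take $\mu$ small.
\hfill$\blacksquare$

\emph{Proof of Proposition~\ref{prop}:}
Put $y_j=p^c_j/q_j-p^*_j$, $e_j=u_j-p^M_j$ and
\[
\zeta_j=k_jq_j\sum_i\alpha_{ij}(p^c_i-p^c_j)-\tau\dot y_j .
\]
Dropping the index, \eqref{ctrl} gives
\begin{gather*}
e=\zeta-k\omega,\qquad u-p^*=y+(1-2\sigma)k\omega,\\
p^M-p^*=y+2(1-\sigma)k\omega-\zeta .
\end{gather*}
Substituting these expressions verifies the identity
\begin{multline}\label{key}
(u-p^*)e-\sigma e^2+k\omega(p^M-p^*)\\=y\zeta-\sigma\zeta^2+(1-\sigma)k^2\omega^2 .
\end{multline}

Let $V_C=\sum_G\tau y_j^2/(2k_j)$ and $D=\sum_{\tilde E}\alpha_{ij}(p^c_i-p^c_j)^2$. Since $q_jy_j=p^c_j-\lambda$, we have $\sum_Gy_j\zeta_j/k_j=-D-\dot V_C$. The network energy $V_N=\frac12\sum_NM_j\omega_j^2+U(\eta)$ satisfies
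\[
\dot V_N=\sum_G\omega_j(p^M_j-p^*_j)-\sum_N(\Lambda_j\omega_j^2+\omega_jw_j).
\]
Divide \eqref{key} by $k_j$, sum over $G$, insert the result in $\dot V_N$ and integrate. Use the hypothesis on the generators, the relation $(1-\sigma_j)k_j=\theta\Lambda_j$, and $|\omega_jw_j|\le\phi\Lambda_j\omega_j^2+w_j^2/(4\phi\Lambda_j)$. For all $t$ we obtain
\begin{multline}\label{energy}
V_N(t)+V_C(t)+(1-\theta-\phi)\int_0^t\sum_N\Lambda_j\omega_j^2\\
+\int_0^t\Big(D+\sum_G\frac{\sigma_j}{k_j}\zeta_j^2\Big)\le V .
\end{multline}
At a first time with $|\eta_{ij}|=\pi/2$, the left-hand side would be at least $\bar U>V$. Hence there is no such time, and all terms on the left are nonnegative. With linear flows they are nonnegative in any case. This proves the bound on $J$ and the boundedness of $y_j$, $\omega_j$ and $u_j$ on $G$.

By \eqref{energy} and connectivity, the signals $\omega_j$, $\zeta_j$ and $p^c_i-p^c_j$ have norm at most $C\sqrt V$. So do $w_j$ and, by the definition of $\zeta_j$, the derivatives $\dot p^c_j$. Fix $l\in G$ and put $x=p^c_l-\lambda$. Then $\|p^M_j-p^*_j-x/q_j\|\le C\sqrt V$. Summing \eqref{swing} gives
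\[
\dot m=x\sum_Gq_j^{-1}+d,\qquad m=\sum_NM_j\omega_j,
\]
with $\|d\|,\|m\|\le C\sqrt V$. By \eqref{energy}, $m$ and $x$ are also bounded pointwise by $C\sqrt V$. Multiplying by $x$ and integrating by parts yields
\begin{align*}
\sum_Gq_j^{-1}\int_0^tx^2&=[mx]_0^t-\int_0^t(m\dot x+xd)\\
&\le CV+C\sqrt V\Big(\int_0^tx^2\Big)^{1/2}.
\end{align*}
Thus $\|x\|^2\le CV$, and hence $\|p^M-p^*\|^2\le CV$.

Since $x,\dot x\in L^2$, we have $p^c_l\to\lambda$. For $j\in G$, $\dot\omega_j$ is the sum of a bounded function and an $L^2$ function. So $\omega_j\in L^2$ is uniformly continuous and tends to zero. Then $u_j\to p^*_j$ by \eqref{ctrlb}.
\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:main}(i):}
Condition \eqref{region} forces $c_H>1$. Hence $\delta<1$ and $\psi(c_H)=4\delta(1-\delta)$. Put $\phi=1/(4\delta c_W)$. By \eqref{region},
\[
\theta=1-\delta-\phi>\frac1{4\delta c_R},
\]
so the choice \eqref{tuning} is possible. Apply Proposition~\ref{prop} with $p^c(0)=0$ and $V^M_j=T_j(p^*_j)^2/2$. We find
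\begin{align*}
V&=H+\frac W{4\phi}+\sum_G\frac{(T_j+\tau)(p^*_j)^2}{2k_j}\\
&\le H+\frac W{4\phi}+\Big(1+\frac\tau{T_0}\Big)\frac R{4\theta}\le\delta\Phi<\bar U .
\end{align*}
Thus $J\le V/\delta\le\Phi$ and $\|p^M-p^*\|^2\le C\Phi$, with bounded commands.
\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:main}(ii):}
Fix $m\in(0,1)$, and set $\rho=c_R/c_W$ and $\kappa=(1+\rho)/(1-m)$. Choose any $T_j\ge T_0$, put $h_j=(1-\sigma_j)T_j$, and take the generators
\[
g_j(s)=\frac{1-h_js}{1+\sigma_jT_js}.
\]
Since $1/(1-g_j)=\sigma_j+1/(T_js)$, Lemma~\ref{lem:lin} shows that they have types $\sigma_j$ and lags $T_j$.

Take any connected graph on $N=G$, with all susceptances equal to $b$. For $\lambda>0$, put $f_j(t)=e^{-t/h_j}$ and
\begin{gather*}
p^L_j=p^*_j=\lambda/q_j,\qquad w_j=2\rho p^*_jf_j,\qquad\eta(0)=\eta^*=0,\\
M_j=m\Lambda_jh_j,\qquad\omega_j(0)=-2\kappa p^*_j/\Lambda_j .
\end{gather*}
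Then $R=\sum_G2h_j(p^*_j)^2/\Lambda_j$, $H=m\kappa^2R$ and $W=\rho^2R$. For each $b$, choose $\lambda$ so small that $\Phi<\bar U$. The commands are then bounded and $J\le\Phi$.

Because $g_j(1/h_j)=0$, every bounded command gives $\int f_jp^M_j=0$. Also $|\eta_{ij}(t)|\le C\sqrt{tJ}$ by the Cauchy--Schwarz inequality, so $|\int f_jP_j(\eta)|\le Cb\sqrt J$. Here $C$ is independent of $b$ and $\lambda$. Multiplying \eqref{swing} by $f_j$ and integrating by parts gives
\[
(1+m)\Lambda_j\int f_j\omega_j=-(1+\rho+2m\kappa)h_jp^*_j-\int f_jP_j(\eta).
\]
Note that $1+\rho+2m\kappa=(1+m)\kappa$ and $\|f_j\|^2=h_j/2$. Therefore
\[
\sqrt J\ge\Big[\sum_G\frac{2\Lambda_j}{h_j}\Big(\int f_j\omega_j\Big)^2\Big]^{1/2}\ge\kappa\sqrt R-Cb\sqrt J .
\]
Use $J\le\Phi$, divide by $R$ and let $b\to0$. This yields
\[
\kappa^2\le c_Hm\kappa^2+c_R+c_W\rho^2 .
\]
Write $\Sigma=1/c_R+1/c_W$. Then $c_R+c_W\rho^2=(1+\rho)^2/\Sigma$, and so
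\[
\Sigma\,(1-c_Hm)\le(1-m)^2\qquad\text{for all }m\in(0,1).
\]
Letting $m\to0$ gives $\Sigma\le1$. If $c_H\le1$, then $\Sigma\le1-m$ for all $m$, which is impossible. If $1<c_H<2$, the choice $m=2/c_H-1$ gives $\Sigma\le4(c_H-1)/c_H^2$.
\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:main}(iii):}
Fix a network, initially at rest with $\eta(0)=0$, and suppose that a frequency-only controller guarantees $c$ on it. We construct two kinds of scenario that it cannot distinguish on a long interval. In both, $\eta^*=0$ and $H=0$.

In scenario A, the generators are instantaneous, $p^M_j=u_j$, with lag $T_0$. The demand is $p^L_j=p^A_j:=\lambda/q_j$ on $G$ and zero elsewhere, and $w=0$. Let $u^A$ be the resulting command and put
\[
r^2=\sum_G\|u^A_j-p^A_j\|^2/\Lambda_j .
\]
By Definition~\ref{def:guar}(b), we can fix $\lambda>0$ so small that the guarantee applies and $c_Wr^2<\bar U$.

Next let $L\ge\max\{1,T_0\}$ and $\beta=\max\{0,2\max_j\sigma_j-1\}<1$. For a positive integer $n$, define
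\[
D_n(s)=\Big(\frac{2n-Ls}{2n+Ls}\Big)^n,\qquad g_n=\frac{(1-\beta)D_n}{1-\beta D_n}.
\]
The function $g_n$ is stable, $g_n(0)=1$, and
\[
\frac1{1-g_n}=\beta+\frac{1-\beta}{1-D_n}.
\]
On the imaginary axis this has real part $(1+\beta)/2\ge\sigma_j$ wherever it is finite. By Lemma~\ref{lem:lin}, $g_n$ has each type $\sigma_j$, with lag $L/(1-\beta)$.

In scenario B, every generator is $g_n$, the constant demand is zero, and
\[
w_j=p^A_j-u^A_j+g_nu^A_j\quad\text{on }[0,L],\ j\in G,
\]
with $w=0$ otherwise. Under the command $u^A$, the net injections on $[0,L]$ coincide with those of scenario A. By causality and uniqueness, the controller therefore issues $u=u^A$ on $[0,L]$ in scenario B too.

As $n\to\infty$, $g_n(\ii\nu)$ converges boundedly and pointwise to
\[
\frac{(1-\beta)e^{-\ii\nu L}}{1-\beta e^{-\ii\nu L}}.
\]
This limit system produces no output before time $L$. By Plancherel's theorem, $g_nu^A_j\to0$ in $L^2[0,L]$, so $W\to r^2$. Since $H=R=0$, the guarantee applies for large $n$. The commands are thus bounded, and $J\le c_WW$.

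It remains to show that later commands cannot cancel the effect of $u^A$. Let $\chi(t)=\sin(\pi t/L)$ on $[0,L]$ and $\chi=0$ elsewhere. Put $\xi=(D_n\chi-\beta\chi)/(1-\beta)$. This function is absolutely continuous, vanishes for $t\le0$ and decays exponentially. Since $|D_n|=1$ on the imaginary axis,
\[
\|\xi\|\le C\sqrt L,\qquad\|\dot\xi\|\le C/\sqrt L,
\]
where from now on $C$ depends only on the network and $\beta$. On that axis we also have $\overline{g_n}\,(D_n-\beta)=1-\beta$, so the adjoint of $g_n$ maps $\xi$ to $\chi$. As $\xi$ is integrable and $u_j$ is bounded, Fubini's theorem gives
\[
\int\xi\,p^M_j=\int\chi u_j=\int\chi u^A_j .
\]
Sum \eqref{swing} in scenario B, multiply by $\xi$ and integrate. The flows cancel, and
\begin{align*}
\sum_G\int\chi u^A_j&=\sum_N\int\big(\Lambda_j\xi\omega_j+\xi w_j-M_j\dot\xi\omega_j\big)\\
&\le C\sqrt L\,(\sqrt J+\sqrt W).
\end{align*}
The left-hand side is at least $(2L/\pi)\sum_Gp^A_j-C\sqrt L\,r$. Letting $n\to\infty$ gives
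\begin{equation}\label{slow}
L\Big(\sum_Gp^A_j\Big)^2\le C(1+c_W)\,r^2 .
\end{equation}
Scenario A does not depend on $L$, so \eqref{slow} fails for large $L$.
\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:time}(i):}
Vectors and matrices are indexed by $G$, and $M$, $\Lambda$ are the diagonal inertia and damping matrices. The generators and the controller form a block with proper transfer matrices
\[
u=-F(s)\omega,\qquad p^M=-Y(s)\omega,\qquad Y=\diag(g_j)F .
\]
After eliminating the buses outside $G$, the power sent into the lines is $Y^N(s)\omega$, where $Y^N$ is strictly proper and positive real.

\emph{Step 1: networks with a prescribed admittance.}
Fix $\nu>0$. Let $I\subseteq G$ have one or two elements, with indicator vector $\mathbf 1_I$. Join a new bus, with inertia $m$ and damping $d$, to each bus in $I$ by a line of susceptance $b$. Its contribution to $Y^N(\ii\nu)$ is
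\[
\frac b{\ii\nu}\diag(\mathbf 1_I)+z\,\mathbf 1_I\mathbf 1_I^T,\qquad z=\frac{(b/\nu)^2}{d+\ii(\nu m-|I|b/\nu)}.
\]
Any $z$ with $\re z>0$ is obtained by setting
\[
d=(b/\nu)^2\re(1/z),\qquad\nu m=|I|b/\nu+(b/\nu)^2\im(1/z).
\]
Both values are positive for small $b$. For $|I|=1$, the same formulas with $z=z_0-b/(\ii\nu)$ realize any total diagonal contribution $z_0$ with $\re z_0>0$.

Use one such bus for each pair to set the off-diagonal entries, and then one for each singleton to adjust the diagonal. For every $a>0$ and every real symmetric $S$, we obtain a connected network with
\[
Y^N(\ii\nu)=aX+\ii S,\qquad X=\sum_{1\le|I|\le2}\mathbf 1_I\mathbf 1_I^T\succ0 .
\]

\emph{Step 2: passivity is necessary.}
Suppose that $\ii\nu$ is not an eigenvalue of the block formed by the generators and the controller. We claim that
\begin{equation}\label{axis}
\re x^{\dagger}\big(\Lambda+Y(\ii\nu)\big)x\ge0\quad\text{for all }x\in\mathbb C^G,
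\end{equation}
where $\dagger$ denotes the conjugate transpose. Suppose that $x$ violates \eqref{axis}. If $|G|\ge2$, perturb $x$ so that its real and imaginary parts are linearly independent. Put
\begin{gather*}
y=-(\ii\nu M+\Lambda+Y(\ii\nu))x,\qquad a=\frac{\re x^\dagger y}{x^\dagger Xx}>0,\\
r=(y-aXx)/\ii .
\end{gather*}
Then $x^\dagger r$ is real, and there is a real symmetric $S$ with $Sx=r$. Indeed, for $|G|=1$ take $S=r/x$. Otherwise let $A=[\re x\ \ \im x]$, $A_1=[\re r\ \ \im r]$ and $A^+=(A^TA)^{-1}A^T$. The matrix $A^TA_1$ is symmetric, and we may take
\[
S=A_1A^++(A_1A^+)^T-(A^+)^TA^TA_1A^+ .
\]
The network from Step 1 then has $Y^N(\ii\nu)x=y$. Its unforced closed loop has a solution with $\omega=xe^{\ii\nu t}$ on $G$, which contradicts exponential stability. This proves \eqref{axis}.

Now fix a network. Multiply its susceptances, and the inertias and dampings off $G$, by $b>0$. This multiplies $Y^N$ by $b$. Up to sign, the closed-loop maps from demand on $G$ to $\omega$ and $u$ are
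\[
Z_b=(sM+\Lambda+Y+bY^N)^{-1}\quad\text{and}\quad FZ_b,
\]
and both are stable. By \eqref{axis}, $Z_b$ has positive semidefinite Hermitian part on the imaginary axis. Hence $Z_b$ and $Z_b^{-1}$ are positive real. In particular, $F=(FZ_b)Z_b^{-1}$ has no poles in the open right half-plane. Letting $b\to0$ shows that $sM+\Lambda+Y$ is positive real. Removing its poles at $\infty$ and $0$ gives
\begin{equation}\label{split}
\Lambda+Y=\frac\Pi s+Y_0,\qquad\Pi=\Pi^T\succeq0,
\end{equation}
where $Y_0$ is proper, positive real and analytic at $0$.

\emph{Step 3: the zeros bound $\Pi$.}
Let $a_j$ be the all-pass factor \eqref{allpass} of $g_j$, and write $h_j=h(g_j)$. Let $f_j$ be the exponentially decaying function on $t\ge0$ with Laplace transform $\hat f_j=(1-a_j)/s$. Then $\int f_j=2h_j$.

From $a_j(s)a_j(-s)=1$ we get $a_j(s)\hat f_j(-s)=\hat f_j(s)$. Thus $a_j$ maps $f_j(-t)$ to $f_j(t)$, and its adjoint maps $f_j(t)$ to $f_j(-t)$. The second fact makes $f_j$ orthogonal to the step response $1-f_j$ of $a_j$, so $\int f_j^2=2h_j$.

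Consider the input $v_j(t)=(p^*_j/\Lambda_j)f_j(-t)$ on $t\le0$. We have
\[
Y^T=F^T\diag(g_j/a_j)\diag(a_j).
\]
The first two factors are proper and have no poles in the open right half-plane, so all convolutions with $v$ converge. The response of $\diag(a_j)$ to $v$ vanishes for $t<0$, and hence so does that of $Y^T$. By \eqref{split}, the response of $Y_0^T$ for $t<0$ is $\Lambda v-\Pi\int_{-\infty}^tv$.

Passivity of $Y_0^T$ extends to the input $v$ by truncation. Put $\ell_j=h_jp^*_j/\Lambda_j$, so that $\int_{-\infty}^0v=2\ell$. We obtain
\begin{equation}\label{pick}
0\le\int_{-\infty}^0v^T\Lambda v-2\ell^T\Pi\ell=2\Theta^*-2\ell^T\Pi\ell .
\end{equation}

\emph{Step 4: conclusion.}
On any network, let $x=-\int\omega\,dt$ for the given demand step. The final value theorem and \eqref{split} give $p^*=\Pi x$. Hence $\Theta=x^T\Pi x\ge0$ and $\Theta^*=\ell^T\Pi x$. By the Cauchy--Schwarz inequality and \eqref{pick},
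\[
(\Theta^*)^2\le(\ell^T\Pi\ell)(x^T\Pi x)\le\Theta^*\Theta .
\]
Therefore $\Theta\ge\Theta^*$.
\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:time}(ii) and (iii):}
Uncontrollable generator modes are stable and unaffected by feedback, so it suffices to treat controllable realizations. Every generator state can then be reached from rest in finite time. By Lemma~\ref{lem:lin}, the hypothesis of Proposition~\ref{prop} holds from every initial state, with some finite $V^M_j$.

For zero demand, that proposition gives $\omega\in L^2$, $p^c\to0$ and $u\to0$. The generator states therefore tend to zero. Being a square integrable output of an autonomous linear system, $\omega$ decays exponentially together with its derivative. By \eqref{swing}, $P_j(\eta)\to0$ for all $j$, and connectivity gives $\eta\to0$. The closed loop is thus exponentially stable. For constant demand, Proposition~\ref{prop} identifies its steady state as $p^M=p^*$.

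For a step from rest, the final value theorem gives $\int(u_j-p^M_j)=T_jp^*_j$. Integrate \eqref{ctrla}, multiply by $p^*_j/k_j=\lambda/(k_jq_j)$, and sum over $G$. The averaging terms cancel, leaving
\[
\Theta=\sum_G\frac{(T_j+\tau)(p^*_j)^2}{k_j},
\]
which is \eqref{timeerr}.

For (iii), insert the prefilters $Q_j$ of Lemma~\ref{lem:class}(b) and apply (ii) to $g_jQ_j$ with $\sigma_j=1/2$. The coefficient $(T_j+\tau)/(2\theta)$ in \eqref{timeerr} is at most $h(g_j)+\epsilon$ once the excess lag, $\tau$ and $1-\theta$ are small enough.
\hfill$\blacksquare$

\end{document}
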